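# On sparse deflation of block-structured indefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golub and Greif remove the nullity $q$ of the $n\times n$ leading block of a nonsingular symmetric saddle-point system by an orthogonal change of variables, in the cheapest case by deleting $q$ unknowns. We ask how sparse this transformation can be if both the deflated block and the deflated system are to be well conditioned. Deletion is not enough: for some well-conditioned banded systems, every admissible deletion produces a condition number of at least $4^{q-1}$. However, whenever deflation is possible at all, a permuted block diagonal transformation gives condition numbers bounded by a polynomial in $n$ and those of the data. Blocks of order two suffice if the reduced Hessian is positive definite, blocks of order three suffice in general, and neither order can be lowered. In the definite case the number of nonzeros does not increase. The main tool is a maximum-volume theorem for two subspaces of equal dimension: after one layer of disjoint $45^\circ$ rotations, both are graphs over the same coordinates, with coefficients bounded by 14. We also determine the block order needed for any fixed number of subspaces.

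**Key words.** indefinite linear systems, deflation, condition number, Schur complement, maximum volume, plane rotations

**AMS subject classifications.** 65F50, 65F35, 65F05

## 1. Introduction

Equality constrained minimization and many discretized PDEs [3] lead to systems of the form

$$\mathcal K\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}c\\d\end{pmatrix},\tag{1.1}$$

with $A$ symmetric of order $n$ and $B$ of size $n\times p$. If $A$ has nullity $q>0$, elimination of $x$ cannot begin. Golub and Greif [10] give two remedies. One replaces $A$ by $A+BWB^T$, and its effect on condition numbers has been studied further, for example in [9]. We are concerned with the other.

Choose an orthogonal matrix $Q=[Q_1\ Q_2]$, where $Q_2$ has $q$ columns, and form

$$\hat A=Q_1^TAQ_1,\qquad \hat{\mathcal K}=\begin{pmatrix}\hat A&Q_1^TB\\B^TQ_1&0\end{pmatrix}.\tag{1.2}$$

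In the unknowns $(Q_1^Tx,\,y,\,Q_2^Tx)$, the matrix of (1.1) has leading block $\hat{\mathcal K}$. Let $S$ be the $q\times q$ Schur complement of this block. The algorithm of [10, section 3] solves with $\hat{\mathcal K}$ and $S$, and its purpose is to make $\hat A$ available as a pivot. We call $Q$ *admissible* if both $\hat A$ and $\hat{\mathcal K}$ are nonsingular. Only the first condition is imposed in [10], and it does not imply the second.

Two choices of $Q$ are proposed there. The eigenvectors of $A$ are generally dense and expensive. The alternative, which we call *deletion*, strikes out $q$ rows and columns of $A$. This raises a question that we have not found in the literature: *how sparse can $Q$ be, if $\hat A$ and $\hat{\mathcal K}$ are both to be well conditioned?*

For $\hat A$ alone, deletion suffices. Every subspace is the graph, over suitable coordinates, of a matrix with entries bounded by one, as is seen by maximizing a determinant [11, 14]. This principle underlies strong rank-revealing factorizations [7, 12, 16] and has a structured version for Lagrangian subspaces [15]. The same selection problem appears as the choice of fixing nodes in structural mechanics [5].

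The difficulty is that $\hat{\mathcal K}$ brings in a second subspace, which must be served by the same $Q_2$. A similar need arises in interpolation on Grassmann manifolds [13]. Matroid intersection [8] decides whether common coordinates exist, and determinants can be approximately maximized under a matroid constraint [4]. Neither controls the smallest singular value, whose maximization under such a constraint is hard to approximate [2]. Random butterfly transformations [17] avoid singular pivots by taking sums and differences of unknowns, but in their full form they have $\log_2 n$ layers and are dense. We show that for two subspaces a single layer, suitably chosen, recovers the maximum-volume bound up to an absolute constant.

**Scope of this paper.** Write $\kappa^+(A)=\|A\|\|A^+\|$. We seek an admissible $Q$ such that

$$\kappa(\hat A)\le\tau\,\kappa^+(A),\qquad \kappa(\hat{\mathcal K})\le2\tau\,\kappa(\mathcal K)^2,\qquad \kappa(S)\le\tau\,\kappa(\mathcal K).\tag{1.3}$$

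The square cannot be avoided, even with a dense $Q$ (section 4.1). Let $\mathcal Q(b)$ be the set of orthogonal matrices that become block diagonal, with blocks of order at most $b$, after row and column permutations. Deletion corresponds to $b=1$. Under the assumptions below we prove the following.

- In $\mathcal Q(1)$ there may be no admissible matrix. If there is one, the best $\tau$ may be exponential in $q$, and it is NP-hard to approximate. All of this occurs for semidefinite $A$.
- If the reduced Hessian is positive definite, $\mathcal Q(2)$ attains $\tau=1+196\,q(n-q)$, and $\hat{\mathcal K}$ has no more nonzeros than $\mathcal K$.
- Without definiteness, $\mathcal Q(2)$ may contain no admissible matrix, but $\mathcal Q(3)$ attains $\tau=O(q(n-q))$.

**Assumptions throughout.**

- All matrices are real, $A=A^T$, and $\mathcal K$ is nonsingular. Norms are 2-norms, and $\sigma_q$ denotes the $q$th largest singular value.
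- $N$ and $Z$ are orthonormal bases of $\ker A$ and $\ker B^T$. The reduced Hessian $Z^TAZ$ is then nonsingular, and $P=Z(Z^TAZ)^{-1}Z^T$ is the $(1,1)$ block of $\mathcal K^{-1}$ [3].
- $1\le q\le n-p$. Since $P$ has rank $n-p$, Proposition 2.1 shows that no admissible $Q$ exists for larger $q$.

Section 2 treats blocks of order two and section 3 treats larger blocks. Section 4 contains the examples that give the lower bounds, and section 5 concludes.

## 2. Deflation by pairs of unknowns

We call the columns of $Q_2$ *selected*, and we identify a block of $Q$ with its set of row indices. A *pairing* is an orthogonal matrix whose columns are either coordinate vectors or come in pairs

$$(e_i+e_j)/\sqrt2,\qquad (e_i-e_j)/\sqrt2,$$

with exactly one column of each pair selected. Each row of $Q_1$ then has at most one nonzero. Hence each entry of $\mathcal K$ contributes to at most one entry of $\hat{\mathcal K}$, and the number of nonzeros cannot grow.

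### 2.1. Estimates of the condition numbers

We first record what is required of $Q_2$.

**PROPOSITION 2.1.**

(a) *$\hat A$ is nonsingular if and only if $Q_2^TN$ is, and then*
$$\|A^+\|\le\|\hat A^{-1}\|\le\|(Q_2^TN)^{-1}\|^2\,\|A^+\|.$$

(b) *$\hat{\mathcal K}$ is nonsingular if and only if $Q_2^TPQ_2$ is, and then*
$$S=(Q_2^TPQ_2)^{-1},\qquad \|S\|\ge1/\sigma_q(P),\qquad \|\hat{\mathcal K}^{-1}\|\le\|\mathcal K^{-1}\|+\|\mathcal K^{-1}\|^2\|S\|.$$

*Proof.* (a) Write $A=N_\perp\Lambda N_\perp^T$ with $[N_\perp\ N]$ orthogonal. Then $\hat A=C\Lambda C^T$, where $C=Q_1^TN_\perp$ is square, $\|C\|\le1$, and
$$\sigma_{\min}(C)^2=1-\|Q_2^TN_\perp\|^2=\sigma_{\min}(Q_2^TN)^2.$$
The assertions follow, since $\|\Lambda^{-1}\|=\|A^+\|$.

(b) The inverse of the transformed matrix has the form $\begin{pmatrix}E&F\\F^T&Q_2^TPQ_2\end{pmatrix}$. A principal submatrix is nonsingular exactly when the complementary submatrix of the inverse is. Block inversion then gives $S^{-1}=Q_2^TPQ_2$ and $\hat{\mathcal K}^{-1}=E-FSF^T$. Finally, $\sigma_q(Q_2^TPQ_2)\le\sigma_q(P)$. ∎

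Call an admissible $Q$ *$\tau$-optimal* if

$$\|\hat A^{-1}\|\le\tau\|A^+\|,\qquad \|S\|\le\tau/\sigma_q(P).\tag{2.1}$$

Both norms are then within a factor $\tau$ of the best that any orthogonal matrix can achieve for either one. Since $1/\sigma_q(P)\le\|A\|\le\|\mathcal K\|$ and $\|S^{-1}\|\le\|\mathcal K^{-1}\|$, (2.1) implies (1.3).

For any $n\times q$ matrix $N$ with orthonormal columns and $Q_2^TN$ nonsingular, put

$$X(N)=Q_1^TN(Q_2^TN)^{-1},\qquad\text{so that}\qquad \|(Q_2^TN)^{-1}\|^2=1+\|X(N)\|^2.\tag{2.2}$$

By Cramer's rule, replacing column $j$ of $Q_2$ by column $i$ of $Q_1$ multiplies $\det(Q_2^TN)$ by $X(N)_{ij}$.

### 2.2. Common coordinates for two subspaces

With one subspace, a large entry of $X$ indicates a profitable exchange of columns. With two, an exchange that helps one determinant may annihilate the other. The next two lemmas show that, on four coordinates, a pairing can reconcile the two preferences at a bounded cost. Let $\operatorname{vol}F=\det(F^TF)^{1/2}$.

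**LEMMA 2.2.** *Let $F$ and $G$ be $\nu\times k$, with $1\le k\le\nu\le4$. There is a pairing of order $\nu$ with $k$ selected columns $V$ such that*
$$|\det V^TF|\,|\det V^TG|\ge\tfrac1{14}\operatorname{vol}F\,\operatorname{vol}G.$$

*Proof.* We may assume that $F$ and $G$ have orthonormal columns. Let $u$ be uniformly distributed over the four vectors $e_1,e_2,(e_1\pm e_2)/\sqrt2$ of $\mathbb R^2$. Expansion gives, for $f,g\in\mathbb R^2$,

$$\mathbb E\,(u^Tf)^2(u^Tg)^2=\tfrac18\|f\|^2\|g\|^2+\tfrac14(f^Tg)^2\ge\tfrac18\|f\|^2\|g\|^2.\tag{2.3}$$

If $k=\nu$, take $V=I$. If $k=1<\nu$, then $F$ and $G$ are unit vectors, and
$$\sum_{i<j}(F_i^2+F_j^2)(G_i^2+G_j^2)\ge1.$$
There are at most six terms. Applying (2.3) on the best two coordinates gives a squared product of at least $1/48$.

If $k=\nu-1$, complete $V$, $F$, and $G$ to orthogonal matrices by columns $v$, $f$, and $g$. The product equals $|v^Tf||v^Tg|$, and the case $k=1$ applies.

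There remains $k=2$, $\nu=4$. The coordinates can be split into two halves in three ways. For a splitting $\rho$, let $V$ have one column $u$ on the first half and one column $v$ on the second. Then $|\det V^TF|=|u^TF_\rho v|$, where the $2\times2$ array $F_\rho$ holds the signed minors of $F$ that take one row from each half. Applying (2.3) to $u$, and then to an independent copy $v$, gives
$$\mathbb E\,(u^TF_\rho v)^2(u^TG_\rho v)^2\ge\tfrac18\,\mathbb E\,\|F_\rho v\|^2\|G_\rho v\|^2\ge\tfrac1{64}\|F_\rho\|_{\rm F}^2\|G_\rho\|_{\rm F}^2.$$

The six squared minors of $F$ sum to one, and each is omitted by exactly one splitting. Thus $\|F_\rho\|_{\rm F}^2=1-\alpha_\rho$, with $\alpha_\rho\ge0$ and $\sum\alpha_\rho=1$. Likewise $\|G_\rho\|_{\rm F}^2=1-\beta_\rho$. Since
$$\sum_\rho(1-\alpha_\rho)(1-\beta_\rho)=1+\sum_\rho\alpha_\rho\beta_\rho\ge1,$$
some choice gives a squared product of at least $1/192>1/14^2$. ∎

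**LEMMA 2.3.** *Let $N_1,N_2$ be $n\times h$ and let $U$ be $n\times(h-k)$, where $k\ge1$. Let $V_1,V_2$ each have $k$ orthonormal columns supported in a set $R$ of at most four indices. There is a pairing of $R$ with $k$ selected columns $V$ such that*
$$\prod_{l=1,2}\big|\det\,[U\ V]^TN_l\big|\ \ge\ \tfrac1{14}\prod_{l=1,2}\big|\det\,[U\ V_l]^TN_l\big|.$$

*Proof.* Multiply $N_l$ on the right by an orthogonal matrix so that the last $k$ columns of $U^TN_l$ vanish. The matrix $[U\ V]^TN_l$ becomes block triangular. Hence there is an $|R|\times k$ matrix $F_l$ such that

$$\big|\det\,[U\ V]^TN_l\big|=|\det V^TF_l|\tag{2.4}$$

for all $V$ supported in $R$, where we identify $V$ with its rows in $R$. The Cauchy–Binet formula gives $|\det V_l^TF_l|\le\operatorname{vol}F_l$. Now apply Lemma 2.2. ∎

**THEOREM 2.4.** *Let $N_1,N_2$ be $n\times q$ with orthonormal columns, $q<n$.*

(a) *There is a pairing such that $Q_2^TN_1$ and $Q_2^TN_2$ are nonsingular and all entries of $X(N_1)$ and $X(N_2)$ are at most $14$ in modulus.*

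(b) *Suppose $\sigma=\sigma_{\min}(N_2^TN_1)>0$. For every integer $r\ge0$ the same holds for a pairing with at most $r$ pairs, with $14$ replaced by*
$$14\left(\frac{3n}{q\sigma}\right)^{q/(r+1)}.$$

*Proof.* Define $\Phi(Q)=|\det Q_2^TN_1|\,|\det Q_2^TN_2|\le1$. We use two operations.

*Adding a column.* For a pairing with $k$ selected columns, let $\Phi_k$ be the analogous product formed with the first $k$ columns of $N_1$ and $N_2$. Begin with $Q=I$, $k=0$, and $\Phi_0=1$.

Suppose $\Phi_k>0$ and $k<q$. Subtract from column $k+1$ of $N_l$ the combination of the earlier columns that makes the result $f_l$ orthogonal to all selected columns. Since $\|f_l\|\ge1$, some unselected column $v_l$ satisfies $|v_l^Tf_l|\ge n^{-1/2}$. Selecting $v_l$ would multiply the $l$th determinant by $v_l^Tf_l$.

Let $R$ be the union of the blocks of $v_1$ and $v_2$, and let $U$ consist of the selected columns outside $R$. Let $V_l$ consist of those inside $R$ together with $v_l$. Lemma 2.3 gives a new pairing with $\Phi_{k+1}\ge\Phi_k/(14n)$. After $q$ steps,

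$$\Phi(Q)\ge(14n)^{-q}.\tag{2.5}$$

*Exchanging a column.* Suppose $\Phi(Q)>0$, and let $\xi$ be the $(i,j)$ entry of $X(N_1)$. Let $R$ be the union of the blocks of column $i$ of $Q_1$ and column $j$ of $Q_2$. Let $U$ and $V_2$ be the selected columns outside and inside $R$, and obtain $V_1$ from $V_2$ by exchanging the two columns in question. Lemma 2.3 gives a pairing $Q'$ with

$$\Phi(Q')\ge|\xi|\,\Phi(Q)/14.\tag{2.6}$$

The same holds for entries of $X(N_2)$. The number $\pi(Q)$ of pairs grows by at most one, because $R$ has room for two pairs only if it already consists of two.

For (a), maximize $\Phi$ over the finitely many pairings. The maximum is positive by (2.5), and (2.6) gives the bound.

For (b), put $\lambda=(3n/(q\sigma))^{q/(r+1)}>1$ and maximize $\Phi(Q)\lambda^{-\pi(Q)}$. The Cauchy–Binet expansion of $\det N_2^TN_1$ shows that some deletion has
$$\Phi\ge\sigma^q\Big/\binom nq>\lambda^{-(r+1)}.$$
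A maximizer therefore has $\pi(Q)\le r$, and (2.6) gives $|\xi|\le14\lambda$. ∎

**COROLLARY 2.5.** *If $Z^TAZ$ is positive definite, some pairing is $\tau$-optimal with $\tau=1+196\,q(n-q)$.*

*Proof.* Take $N_1=N$, and let $N_2$ hold orthonormal eigenvectors for the $q$ largest eigenvalues of $P\succeq0$. By Theorem 2.4(a) and (2.2), $\|(Q_2^TN_l)^{-1}\|^2\le\tau$. Since $P\succeq\sigma_q(P)N_2N_2^T$, Proposition 2.1 gives (2.1). ∎

### 2.3. Practical choice of $Q$

Eigenvectors of $P$ are not needed for (1.3). If $Z^TAZ$ is positive definite and $N_2$ consists of *any* $q$ orthonormal vectors in $\ker B^T$, then $P\succeq N_2N_2^T/\|A\|$. This yields $\|S\|\le\tau\|A\|$, which is all that (1.3) uses. The procedure is as follows.

1. Set $N_1=N$, and choose $N_2$ in $\ker B^T$.
2. Add columns until $q$ are selected.
3. While an entry of $X(N_1)$ or $X(N_2)$ exceeds 28 in modulus, perform the corresponding exchange.

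The use of a threshold to bound the number of exchanges follows [12, 14].

**PROPOSITION 2.6.** *Given $N_1$ and $N_2$, steps 2 and 3 take $O(nq^2\log n)$ arithmetic operations. If $Z^TAZ$ is positive definite, the result satisfies (1.3) with $\tau=1+784\,q(n-q)$.*

*Proof.* Each exchange at least doubles $\Phi$. By (2.5) there are at most $q\log_2(14n)$ exchanges.

Maintain the bases $N_l(Q_2^TN_l)^{-1}$. During step 2, use only the columns processed so far and append $f_l$, which costs $O(nq)$ to compute. Up to a scalar factor, $F_l$ in (2.4) is a submatrix of this basis. The new pairing of $R$ is therefore found by trying a bounded number of candidates. Renormalizing the basis requires the inverse of a matrix that differs from the identity in at most four rows. Each addition or exchange thus costs $O(nq)$, including the search for a large entry. The value of $\tau$ follows from (2.2). ∎

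Two further consequences of Theorem 2.4 are worth noting.

1. *Few pairs.* Suppose the smallest angle between $\ker A$ and the range of $B$ has sine $\sigma>0$. We may then take for $N_2$ an orthonormal basis of the range of $ZZ^TN$, and part (b) applies with this $\sigma$. For a positive definite reduced Hessian, at most $r$ pairs give (1.3) with
$$\tau=1+196\,q(n-q)\left(\frac{3n}{q\sigma}\right)^{2q/(r+1)}.\tag{2.7}$$

2. *Principal submatrices.* Let $T$ be any $n\times n$ matrix of rank $q<n$, symmetric or not. Applying part (a) to its column and row spaces gives
$$Q^TTQ=\begin{pmatrix}X_1\\I\end{pmatrix}(Q_2^TTQ_2)\begin{pmatrix}X_2\\I\end{pmatrix}^T,$$
with the entries of $X_1$ and $X_2$ bounded by 14. This is a skeleton decomposition built on a principal submatrix.

## 3. Deflation by larger blocks

We begin with a substitute for (2.3) that applies to any block order. Call subspaces of $\mathbb R^\nu$ *$b$-compatible* if the coordinates can be partitioned into sets of size at most $b$ with two properties: each subspace is a direct sum of pieces supported in these sets, and the dimension of the piece in a given set is the same for all the subspaces.

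**LEMMA 3.1.** *Let $V_1,\dots,V_m$ be $\nu\times k$ with orthonormal columns and $b$-compatible ranges. Let each $f_l(V)$ have the form $\det(V^TF)$ or $\det(V^TTV)$. Then some $k$ columns $V$ of a member of $\mathcal Q(b)$ satisfy*
$$\prod_l|f_l(V)|\ge\eta\prod_l|f_l(V_l)|,$$
*where $\eta>0$ depends only on $\nu$ and $m$.*

*Proof.* Let $\Gamma$ be the product of the special orthogonal groups of the sets in the partition. Let $V_0$ be an orthonormal basis of the range of $V_1$ with each column supported in one set. For $g\in\Gamma$, the matrix $gV_0$ consists of columns of a member of $\mathcal Q(b)$. Each $V_l$ has the same range as some $gV_0$, and $|f_l|$ does not depend on the choice of orthonormal basis.

The functions $g\mapsto f_l(gV_0)$ lie in the finite-dimensional space of polynomials of degree at most $2\nu$ restricted to $\Gamma$. Since $\Gamma$ is a compact connected analytic manifold, a product of nonzero members of this space is nonzero. By compactness of the unit sphere of the space,
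$$\max_\Gamma\Big|\prod_l\varphi_l\Big|\ge\eta\prod_l\max_\Gamma|\varphi_l|$$
for all its members $\varphi_1,\dots,\varphi_m$, with $\eta>0$. There are only finitely many partitions, and the claim follows. ∎

### 3.1. An indefinite reduced Hessian

When $P$ is indefinite, control of a second subspace no longer controls $Q_2^TPQ_2$, and we must work with the quadratic form itself. Let $\mu_k(F)$ be the largest modulus of a $k\times k$ minor of $F$, with $\mu_0=1$. In the next lemma, the constants implied by $\lesssim$ and $\gtrsim$ depend only on $\nu$.

**LEMMA 3.2.** *Let $F$ be $\nu\times k$, $1\le k\le\nu$, and let $T$ be symmetric of order $\nu$. Some $k$ columns $V$ of a member of $\mathcal Q(3)$ satisfy*
$$|\det V^TF|\,|\det V^TTV|\gtrsim\mu_k(F)\,\mu_k(T).$$

*Proof.* We first find $k$ columns $W$ with disjoint supports such that

$$|\det W^TTW|\gtrsim\mu_k(T).\tag{3.1}$$

All of them will be coordinate vectors, except possibly one of the form $(e_j\pm e_{j'})/\sqrt2$.

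Let $t=\mu_1(T)$, which we may assume positive. If $k=1$, some vector $w$ of the permitted form has $|w^TTw|\ge t$.

If $k\ge2$, choose a principal pivot $E$ of order $s$ in the manner of Bunch and Parlett [6]. Take a diagonal entry of modulus at least $t/2$ if there is one. Otherwise take a $2\times2$ principal submatrix containing an entry of modulus $t$. In both cases $|\det E|\ge t^s/2$. After a symmetric permutation, $T=L\operatorname{diag}(E,T')L^T$, where $T'$ is the Schur complement, $\mu_1(L)\lesssim1$, and $\mu_1(T')\lesssim t$. The Cauchy–Binet formula and Laplace expansion give
$$\mu_k(T)\lesssim\max_{0\le i\le s}t^i\mu_{k-i}(T')\lesssim t^s\mu_{k-s}(T')\le2|\det E|\,\mu_{k-s}(T').$$
Select the coordinates of $E$. If $k>s$, add the columns $W'$ obtained inductively from $T'$. Since $\det W^TTW=\det E\,\det(W'^TT'W')$, this proves (3.1).

Next let $I$ be the row set of a largest minor of $F$. We claim that the coordinate subspace on $I$ and the range of $W$ are 3-compatible.

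Two coordinate subspaces of equal dimension, on sets $I$ and $J$, are 2-compatible: match $I\setminus J$ with $J\setminus I$, and leave all other indices single. This settles the claim if $W$ consists of coordinate vectors. Otherwise let $J$, of size $k-1$, index the coordinate vectors in $W$, and let $\{j,j'\}$ support the remaining column. There are three cases.

- If $I$ contains exactly one of $j,j'$, use the set $\{j,j'\}$.
- If $I$ contains neither, use $\{i,j,j'\}$ with $i\in I\setminus J$.
- If $I$ contains both, use $\{i,j,j'\}$ with $i\in J\setminus I$.

The index $i$ exists by counting. In each case the two subspaces have pieces of equal dimension in the chosen set. Outside it they are coordinate subspaces of equal dimension, which proves the claim. Lemma 3.1 completes the proof. ∎

**THEOREM 3.3.** *There is an absolute constant $C_0$ such that, under the standing assumptions alone, some $Q\in\mathcal Q(3)$ is $\tau$-optimal with $\tau=1+C_0\,q(n-q)$.*

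*Proof.* Let $Q$ maximize
$$\Psi(Q)=|\det Q_2^TN|\,|\det Q_2^TPQ_2|$$
over the compact set $\mathcal Q(3)$. Since $\operatorname{rank}P\ge q$, Lemma 3.2 with $\nu=n$ shows that $\Psi(Q)>0$. Thus $Q$ is admissible.

Let $R$ be a union of at most four blocks containing $k\ge1$ selected columns, and let $U$ hold the other selected columns. We claim that there is an absolute constant $C$ such that, whenever $V_1,V_2,V_3$ each have $k$ orthonormal columns supported in $R$,

$$\begin{aligned}&\big|\det\,[U\ V_1]^TN\big|\,\big|\det\,[U\ V_2]^TP[U\ V_3]\big|\\&\qquad\le C\max_V\big|\det\,[U\ V]^TN\big|\,\big|\det\,[U\ V]^TP[U\ V]\big|\le C\,\Psi(Q).\end{aligned}\tag{3.2}$$

Here $V$ ranges over sets of $k$ columns of members of $\mathcal Q(3)$ on $R$. The second inequality is the maximality of $Q$.

For the first, suppose $U^TPU$ is nonsingular, and let $T$ be the principal submatrix on $R$ of $P-PU(U^TPU)^{-1}U^TP$. Then
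$$\det\,[U\ V_2]^TP[U\ V_3]=\det(U^TPU)\,\det(V_2^TTV_3).$$
Take $F$ as in (2.4). Since $|R|\le12$, the quantities $|\det V_1^TF|$ and $|\det V_2^TTV_3|$ are bounded by absolute multiples of $\mu_k(F)$ and $\mu_k(T)$. Lemma 3.2 now gives the first inequality. Both of its sides are continuous in $P$, so it extends to singular $U^TPU$ on replacing $P$ by $P+\varepsilon I$ and letting $\varepsilon\to0$.

We use (3.2) with each $V_l$ either equal to the current selection in $R$ or differing from it by one exchange. An exchange in $V_1$ alone gives $|X(N)_{ij}|\le C$. By (2.2) and Proposition 2.1,
$$\|\hat A^{-1}\|\le\big(1+C^2q(n-q)\big)\|A^+\|.$$

The remainder is the usual argument for a pivot of locally maximal volume [7, 16]. Put $Y=Q_1^TPQ_2S$ and $\Sigma=Q_1^TPQ_1-YS^{-1}Y^T$, so that

$$Q^TPQ=\begin{pmatrix}Y\\I\end{pmatrix}S^{-1}\begin{pmatrix}Y\\I\end{pmatrix}^T+\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}.\tag{3.3}$$

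An exchange in $V_2$ alone multiplies $\det Q_2^TPQ_2$ by an entry $Y_{ij}$. One exchange in each of $V_2$ and $V_3$ multiplies it by $Y_{ij}Y_{i'j'}+\Sigma_{ii'}S_{jj'}$. At most four blocks are involved, so (3.2) gives
$$|Y_{ij}|\le C,\qquad |\Sigma_{ii'}S_{jj'}|\le C+C^2$$
for all indices. By (3.3),
$$\sigma_q(P)\,\|S\|\le1+\|Y\|^2+\|\Sigma\|\|S\|\le1+(2C^2+C)\,q(n-q).\qquad∎$$

### 3.2. Several constraint matrices

If one matrix $A$ occurs with several matrices $B$, a common $Q$ allows $\hat A$ to be factored only once. This calls for Theorem 2.4(a) with $m$ subspaces. The required block order turns out to be a known combinatorial quantity.

A list of nonempty subsets of $\{1,\dots,m\}$, with repetitions allowed, is *regular* if every element lies in the same number of members. That number is its *degree*. A regular list is *indecomposable* if no nonempty proper sublist is regular. Let $b(m)$ be the greatest length of such a list. Then $b(1)=1$, $b(2)=2$, and $b(3)=3$.

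Alon and Vu [1] proved that the greatest degree of an indecomposable list is $m^{(1/2+o(1))m}$; it is finite for every $m$. The length lies between the degree and $m$ times the degree, so also $b(m)=m^{(1/2+o(1))m}$.

**THEOREM 3.4.** *Let $N_1,\dots,N_m$ be $n\times q$ with orthonormal columns. There is a $Q\in\mathcal Q(b(m))$ such that all $Q_2^TN_l$ are nonsingular and the entries of all $X(N_l)$ are bounded by a constant depending only on $m$. For some $n$, $q$, and $N_1,\dots,N_m$, no smaller block order achieves even the nonsingularity.*

*Proof.* Given $\nu\times k$ matrices $F_1,\dots,F_m$, let $I_l$ be the row set of a largest minor of $F_l$. Attach the set $\{l:i\in I_l\}$ to each coordinate $i$. The nonempty sets so obtained form a regular list of degree $k$. Split it into indecomposable lists, and leave the other coordinates single. This partition shows that the coordinate subspaces on $I_1,\dots,I_m$ are $b(m)$-compatible. By Lemma 3.1, some $k$ columns $V$ of a member of $\mathcal Q(b(m))$ satisfy

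$$\prod_l|\det V^TF_l|\ge\eta(\nu,m)\prod_l\mu_k(F_l).\tag{3.4}$$

Now maximize $\prod_l|\det Q_2^TN_l|$ over $\mathcal Q(b(m))$. The maximum is positive by (3.4) with $\nu=n$. An entry $\xi$ of some $X(N_l)$ corresponds to an exchange within two blocks. Apply (2.4) and (3.4) on their union, where $\nu\le2b(m)$. As in (2.6), the product can be multiplied by at least $\eta'|\xi|$, with $\eta'>0$ depending only on $m$. Maximality gives $|\xi|\le1/\eta'$.

For the last assertion, take an indecomposable list $E_1,\dots,E_n$ of length $n=b(m)$ and degree $q$. Let $N_l$ have the columns $e_i$ with $l\in E_i$. If $Q_2^TN_l$ is nonsingular, each block $R$ of $Q$ must contain exactly $|\{i\in R:l\in E_i\}|$ selected columns. If this holds for every $l$, the sublist indexed by $R$ is regular. Hence $R$ contains all $n$ indices. ∎

As in Corollary 2.5, it follows that $m-1$ systems with the same $A$ and positive definite reduced Hessians have a common $\tau$-optimal $Q\in\mathcal Q(b(m))$, with $\tau=O_m(q(n-q))$.

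## 4. Examples

### 4.1. Two small systems

Let $A=\operatorname{diag}(0,1)$ and $B=\varepsilon e_1$, with $0<\varepsilon\le1$. Then $\kappa(\mathcal K)=1/\varepsilon$. For $Q_1=(\cos\theta,\sin\theta)^T$ we have
$$\hat A=\sin^2\theta,\qquad \hat{\mathcal K}=\begin{pmatrix}\sin^2\theta&\varepsilon\cos\theta\\\varepsilon\cos\theta&0\end{pmatrix}.$$
Neither deletion nor the eigenvector choice is admissible, so blocks of order two are needed. Moreover, if $\|\hat A^{-1}\|\le\tau\|A^+\|$, then
$$\kappa(\hat{\mathcal K})\ge\varepsilon^{-2}\sin^4\theta\ge\kappa(\mathcal K)^2/\tau^2.$$
Appending an unconstrained unknown with diagonal entry 1 gives the same conclusion in terms of $\kappa(\hat A)$. Thus the square in (1.3) is necessary.

Next let
$$A=\begin{pmatrix}0&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad B=e_1.$$
Here $\mathcal K$ is a permutation matrix, $N=e_1$, and $P=A$. By Proposition 2.1, $Q_2=v$ is admissible exactly when $v_1\ne0$ and $v_2v_3\ne0$. The order three in Theorem 3.3 therefore cannot be lowered.

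### 4.2. A banded system

We now show that deletion can fail even when admissible deletions exist and the eigenvector choice works well. Given a $q\times q$ matrix $M$, write $x=(u,v,w)\in\mathbb R^{3q}$, and define $A$ and $B$ by

$$x^TAx=\|u-(I+M)w\|^2+\|v-(I-M)w\|^2,\qquad B^Tx=\begin{pmatrix}u-v\\w\end{pmatrix}.\tag{4.1}$$

Put $a=3+2\|M\|^2$. The nonzero eigenvalues of $A$ lie in $[1,a]$, and $B^TB=\operatorname{diag}(2I,I)$. We may take
$$N=\begin{pmatrix}I+M\\I-M\\I\end{pmatrix}(3I+2M^TM)^{-1/2},\qquad Z=\frac1{\sqrt2}\begin{pmatrix}I\\I\\0\end{pmatrix},\qquad Z^TAZ=I.$$
The blocks of $\mathcal K^{-1}$ are $P=ZZ^T$, $G=(I-PA)B(B^TB)^{-1}$, and $-G^TAG$. Hence $\kappa(\mathcal K)$ is bounded by a fixed polynomial in $a$. Also $\sigma_{\min}(Z^TN)=\sqrt{2/a}$, so the choice $Q_2=N$ is $(a/2)$-optimal.

A deletion makes $\hat{\mathcal K}$ nonsingular exactly when it removes one of $u_i,v_i$ for each $i$, and then $S=2I$. Encode it by a diagonal matrix $D$, with $D_{ii}=1$ if $u_i$ is removed and $D_{ii}=-1$ otherwise. Then

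$$\|(D+M)^{-1}\|^2\le\kappa(\hat A)\le a^2\|(D+M)^{-1}\|^2.\tag{4.2}$$

The upper bound follows from Proposition 2.1, since $Q_2^TN=(I+DM)(3I+2M^TM)^{-1/2}$ up to row order and signs. For the lower bound, fix $w$ and set the removed unknowns to zero. Choose the retained ones to annihilate their terms in (4.1). Then $x^TAx=\|(D+M)w\|^2$ and $\|x\|\ge\|w\|$, while $\|\hat A\|\ge1$.

**PROPOSITION 4.1.** *Let $r\ge0$ and $q\ge2r+1$. There is a system (4.1) with $a\le11$ that has admissible deletions, but for which every admissible pairing with at most $r$ pairs satisfies*
$$\kappa(\hat A)\ge4^{\lfloor q/(2r+1)\rfloor-1}.$$
*In particular, for $r=0$ every admissible deletion has $\kappa(\hat A)\ge4^{q-1}$.*

*Proof.* For $r=0$, let $M$ have 2 on its first subdiagonal and zeros elsewhere. Every $D+M$ is nonsingular, and the corner entry of its inverse has modulus $2^{q-1}$. Apply (4.2).

For general $r$, take a direct sum of $2r+1$ such systems, each of nullity at least $\lfloor q/(2r+1)\rfloor$. Some summand, of nullity $q'$, meets no pair. Nonsingularity of $\hat A$ requires at least $q'$ deletions in it. Its $2q'$ constraints need $2q'$ retained unknowns, so there are exactly $q'$ deletions. The case $r=0$ applies to this summand. ∎

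These systems have bounded bandwidth when the unknowns and multipliers are grouped by the index $i$. For $r=0$, the lower bound exceeds $10^{16}$ already at $q=28$, $n=84$.

The proposition also shows that the exponent in (2.7) has the right order. Consider systems with a positive definite reduced Hessian for which $n/q$, $1/\sigma$, $\kappa^+(A)$, and $\kappa(\mathcal K)$ are bounded by a sufficiently large constant. In the worst case over this class, $\Theta(q/\log q)$ pairs are necessary and sufficient for condition numbers polynomial in $q$.

### 4.3. Recognizing a good deletion

Choosing $D$ in (4.2) is an E-optimal design problem under a partition constraint. Bansal and Xu [2] proved that such problems cannot be approximated within exponential factors unless P = NP. We give a separate reduction because we need the surrounding system to be well conditioned.

**PROPOSITION 4.2.** *Fix $0<\delta<1$. For rational systems (4.1) with $\kappa^+(A),\kappa(\mathcal K)\le n^\delta$, it is NP-hard to distinguish the following cases:*

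(i) *some deletion has $\kappa(\hat A),\kappa(\hat{\mathcal K})\le n^\delta$;*

(ii) *every admissible deletion has $\kappa(\hat A)\ge2^{n^{1-\delta}}$.*

*Proof.* It is NP-complete to decide whether a 0–1 matrix $E$ satisfies $Es=0$ for some vector $s$ of signs. With four ones in each row this is 2-in-4 satisfiability, which is covered by Schaefer's theorem [18]. Append zero columns until the number $m$ of columns is even, is at least the number of rows, and is at least twice its original value. If a solution exists, there is now one that also satisfies $\mathbf 1^Ts=0$.

Put $L=E^TE$ and $\varepsilon=1/(4m^3)$, so that $\|L\|\le m^2$. For a sign vector $s$ define
$$H(s)=(\operatorname{diag}s+\varepsilon L)^{-1},\qquad g(s)=\mathbf 1^TH(s)\mathbf 1.$$
The singular values of $H(s)$ lie in $[1/2,2]$, and the resolvent identity gives
$$g(s)=\mathbf 1^Ts-\varepsilon\|Es\|^2+\varepsilon^2(Ls)^TH(s)Ls.$$
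The middle term is at most $1/4$ in modulus, and the last is at most half the middle one in modulus. Therefore $g(s)=0$ if $Es=0$ and $\mathbf 1^Ts=0$, and $|g(s)|\ge\varepsilon/2$ otherwise.

Let $M$ be block lower bidiagonal, with $t\ge2$ diagonal blocks $\varepsilon L$ and subdiagonal blocks $\beta\mathbf 1\mathbf 1^T$, where $\beta=4/\varepsilon$. Then $\|M\|\le1+16m^4$, independently of $t$. Split the diagonal of $D$ into sign vectors $s_1,\dots,s_t$. The diagonal blocks of $(D+M)^{-1}$ are $H(s_i)$, and for $i>j$ its $(i,j)$ block is
$$(-\beta)^{i-j}\,g(s_{i-1})\cdots g(s_{j+1})\;H(s_i)\mathbf 1\mathbf 1^TH(s_j).$$

If a solution exists, use one with $\mathbf 1^Ts=0$ in every block. The inverse is then block bidiagonal, with norm at most $2+4\beta m$. By (4.2) and Proposition 2.1, $\kappa(\hat A)$ and $\kappa(\hat{\mathcal K})$ are bounded by a fixed polynomial in $m$.

If no solution exists, then $\beta|g(s_i)|\ge2$ for all $i$ and every $D$. The $(t,1)$ block has norm at least $2^{t-2}\beta m/4\ge2^t$, so $\kappa(\hat A)\ge4^t$.

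In both cases $\kappa^+(A)$ and $\kappa(\mathcal K)$ are bounded by a fixed polynomial in $m$. Since $n=3mt$, taking $t$ to be a sufficiently large fixed power of $m$ completes the proof. ∎

## 5. Concluding remarks

Deflation of the $(1,1)$ block has to satisfy two requirements, one from the null space of $A$ and one from the reduced Hessian. Coordinate vectors cannot always satisfy both, and it is NP-hard to tell when they can do so with moderate condition numbers. Provided $q\le n-p$, mixing unknowns in groups of two is enough when the reduced Hessian is positive definite, and groups of three are enough in general. These group sizes are the smallest possible and do not depend on the size of the system.

We have not determined the best constants, and those of section 3 come from compactness and are not explicit. The factor $q(n-q)$ is the one given by the maximum-volume argument for a single subspace. Some growth with $n$ is unavoidable: for $A=I-\mathbf 1\mathbf 1^T/n$, every $Q\in\mathcal Q(b)$ has $\|\hat A^{-1}\|\ge n/b$.

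Our results concern condition numbers and nonzero counts. We have not carried out a rounding error analysis or numerical experiments. A pairing may also join unknowns that are far apart in the graph of $A$, and its effect on fill-in during a later factorization of $\hat A$ remains to be studied.

## References

[1] N. Alon and V. H. Vu, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A, 79 (1997), pp. 133–160.

[2] N. Bansal and Y. Xu, *Hardness of A/E-design under partition constraints*, arXiv:2608.05468, 2026.

[3] M. Benzi, G. H. Golub, and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.

[4] A. Brown, A. Laddha, M. Pittu, M. Singh, and P. Tetali, *Determinant maximization via matroid intersection algorithms*, arXiv:2207.04318, 2022.

[5] T. Brzobohatý, Z. Dostál, T. Kozubek, P. Kovář, and A. Markopoulos, *Cholesky decomposition with fixing nodes to stable computation of a generalized inverse of the stiffness matrix of a floating structure*, Internat. J. Numer. Methods Engrg., 88 (2011), pp. 493–509.

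[6] J. R. Bunch and B. N. Parlett, *Direct methods for solving symmetric indefinite systems of linear equations*, SIAM J. Numer. Anal., 8 (1971), pp. 639–655.

[7] A. Damle, S. Glas, A. Townsend, and A. Yu, *How to reveal the rank of a matrix?*, arXiv:2405.04330, 2024.

[8] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 69–87.

[9] R. Estrin and C. Greif, *Towards an optimal condition number of certain augmented Lagrangian-type saddle-point matrices*, Numer. Linear Algebra Appl., 23 (2016), pp. 693–705.

[10] G. H. Golub and C. Greif, *On solving block-structured indefinite linear systems*, SIAM J. Sci. Comput., 24 (2003), pp. 2076–2092.

[11] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997), pp. 1–21.

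[12] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[13] R. Jensen and R. Zimmermann, *Maximum volume coordinates for Grassmann interpolation: Lagrange, Hermite, and errors*, arXiv:2506.01574, 2025.

[14] D. E. Knuth, *Semi-optimal bases for linear dependencies*, Linear Multilinear Algebra, 17 (1985), pp. 1–4.

[15] V. Mehrmann and F. Poloni, *Doubling algorithms with permuted Lagrangian graph bases*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 780–805.

[16] L. Miranian and M. Gu, *Strong rank revealing LU factorizations*, Linear Algebra Appl., 367 (2003), pp. 1–16.

[17] D. S. Parker, *Random Butterfly Transformations with Applications in Computational Linear Algebra*, Report CSD-950023, UCLA, 1995.

[18] T. J. Schaefer, *The complexity of satisfiability problems*, in Proceedings of the 10th Annual ACM Symposium on Theory of Computing, 1978, pp. 216–226.
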